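\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bk}[2]{\langle #1|#2\rangle}
\newcommand{\QIC}{\mathrm{QIC}}
\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Lossy Coherent States Attain Optimal Information Leakage\\
for Honest-but-Curious Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
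The coherent-state protocol of Touchette, Lovitz and L\"utkenhaus for appointment
scheduling has a leakage bound that is linear in the number $n$ of dates whenever the
channel has fixed nonzero loss. We show that neither loss nor dark counts limit the
quantum advantage in their honest-but-curious model. Fix any known transmissivity and
detector efficiency above zero and any known dark count probability below one. Allow
only one-way coherent pulses with a shared phase reference, one beamsplitter, one
threshold detector, private coins and classical messages. For every relation with
finite classical inputs and outputs, and every positive error, the infimum of the
leakage of such protocols equals the quantum information complexity. For appointment
scheduling at small constant error this is $\Theta(\sqrt n)$. The general construction
is inefficient. For appointment scheduling we also give an explicit protocol with
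constant error, leakage $O(\sqrt n\log^{3/2}n)$ and polynomially many pulses.
\end{abstract}

\section{Introduction}

Alice holds an input $x$, Bob holds an input $y$, and they want to agree on an element
of a set $T(x,y)$. Information complexity measures how much they must reveal to each
other in doing so, with no charge for the length of the conversation. In appointment
scheduling, $x,y\in\{0,1\}^n$ are calendars, and the parties must find a date $i$ with
$x_i=y_i=1$ or report that there is none. At small error, classical protocols leak
$\Omega(n)$ bits~\cite{BGPW,DFHL}. Parties with perfect quantum computers and perfect
quantum channels can reduce this to $\Theta(\sqrt n)$~\cite{AA,BGKMT}.

Touchette, Lovitz and L\"utkenhaus~\cite{TLL} asked how much of this advantage is left
when the equipment consists of coherent states, linear optics and threshold detectors.
Without loss they obtained leakage $\widetilde O(n^{2/3})$ using two modes, and
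$O(\sqrt n\log n)$ by interfering $n$ modes. Loss was the main obstacle. A large
advantage requires many rounds~\cite{JRS,BGKMT,YZ}, and their signal has to survive all
of them. At any fixed transmissivity $\eta<1$ their bound is $\Theta(n)$, and with their
detector parameters it beats the classical bound only for $\eta\gtrsim0.975$. Is this a
limitation of the equipment?

We show that it is not. We keep the leakage measure of Ref.~\cite{TLL} and its three
imperfections: transmissivity $\eta$, detector efficiency $\eta_{det}$ and dark count
probability $p_{dark}$. We also keep its convention that lost light is handed to the
receiver. The parties are honest but curious, share a phase reference, and know the
three parameters. For all $\eta,\eta_{det}>0$ and $p_{dark}<1$ we prove the following.
\begin{itemize}
\item Any quantum protocol with finite classical inputs and outputs, even one using
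entanglement and quantum memory, can be replaced by one-way coherent pulses and classical
messages. The leakage and the output distribution change by as little as desired
(Theorem~\ref{thm:general}). This equipment therefore attains the quantum information
complexity of every such task at every positive error. We have no useful bound on the
number of pulses in this generality.
\item Appointment scheduling can be solved with constant error, leakage
$O(\sqrt n\log^{3/2}n)$ and polynomially many pulses (Theorem~\ref{thm:sched}). The
leakage bound does not depend on $\eta$, $\eta_{det}$ or $p_{dark}$.
\end{itemize}
We know of no earlier coherent-state protocol for this problem with leakage $o(n)$ at a
fixed $\eta<1$.

There are two ideas. The first is that all the light can be sent and measured before the
inputs arrive. The many rounds needed for an advantage are then classical. A curious
party may run the protocol coherently, but a prescribed announcement still forces that
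party to measure, and hence to forget. The second idea removes the noise. Conditioned on
a click, a pulse of small amplitude $\zeta$ changes a probability amplitude at first
order in $\zeta$, while its trace in the lost light and in the detector has weight only
$O(|\zeta|^2)$. Classical parity checks can add up the first-order effects of about
$1/|\zeta|$ pulses at polynomial cost, and the total weight of the trace stays
$O(|\zeta|)$.

\textbf{Related Works.}
The closest work is Ref.~\cite{TLL}. The leakage measure comes from
Refs.~\cite{Tou,LT}, and Ref.~\cite{LT} showed that forgetting is necessary for a quantum
speed-up for disjointness. Our $AND$ subroutine reproduces the rotating qubit in the
protocol of Jain, Radhakrishnan and Sen, described in Ref.~\cite{BGKMT}. It uses Beaver's
way of adapting a random oblivious transfer to given inputs~\cite{Bea}, and a
conjugate-basis announcement in the spirit of certified deletion~\cite{BI}.

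Viewing a prepare-and-measure scheme as an entangled state is standard in key
distribution~\cite{BBM}. The states that we call records are essentially the embeddings
of Salvail, Schaffner and Sot\'akov\'a~\cite{SSS}. Our preparation of them combines
advantage distillation by parity checks~\cite{Mau} with the first-order expansion
familiar from weak values~\cite{AAV}. Weak pulses over a lossy channel were used in
Ref.~\cite{DKL} to prepare almost ideal qubits remotely, with a quantum computer at the
receiving end.

Buhrman et al.~\cite{BCG} used a tree of port-based teleportations~\cite{IH,SSMH} to move
all measurements of a protocol to its beginning. They studied communication, and their
parties send their private memories along with the messages. We use their tree and
encrypt the memories with private keys, an idea related to the private-coin protocols of
Chailloux, Kerenidis and Lauri\`ere~\cite{CKL}. We show that this preserves the leakage
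even when the keys are purified.

\textbf{Organization.}
Section~\ref{sec:protocol} solves appointment scheduling from an ideal precomputed
resource. Section~\ref{sec:errors} prepares such resources with imperfect optics.
Section~\ref{sec:general} treats arbitrary tasks, and Section~\ref{sec:discussion}
discusses limitations. Appendix~\ref{app:leak} defines the leakage, and
Appendices~\ref{app:ideal}, \ref{app:errors} and~\ref{app:general} contain the proofs.

\section{Appointment Scheduling Protocol}\label{sec:protocol}

The leakage $\QIC$ is always evaluated on the purified protocol. A private coin becomes a
superposition held by its owner. A measurement becomes an isometry whose environment
stays with the measuring party. A classical message becomes a basis state of which the
sender keeps a copy. Each party is thus credited with everything that a quantum computer
could retain while implementing that party's prescribed operations.

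Honest parties in our protocols store only classical values, which we call \emph{labels}.
In the purified protocol, labels $a$ for Alice and $b$ for Bob index basis states. In the
ideal case their joint state is $\ket\Psi=\sum_{a,b}\Psi(a,b)\ket a\ket b$. The
probabilities $|\Psi(a,b)|^2$ determine whether a protocol is correct, but its leakage
depends on the phases too.

Throughout, $\log$ has base $2$ and $h$ is the binary entropy. Let $r\ge2$ be a power of
two, and put $N=4r$, $\theta=2\pi/N=\pi/(2r)$ and $\omega=e^{i\theta}$. Let $R_\varphi$ be
the real rotation of a qubit with $R_\varphi\ket0=\cos\varphi\ket0+\sin\varphi\ket1$. For
$1\le t\le r$, $c\in\{0,1\}$ and $g\in\ZN^r$, define
\[
w^1_t=1,\qquad w^0_t=(-1)^{t-1},\qquad \varphi_c(g)=\theta\sum_{t=1}^r w^c_t\,g_t .
\]
A \emph{token} is the state
\begin{equation}\label{eq:token}
\ket\Gamma=\frac1{\sqrt2\,N^r}\sum_{g,k\in\ZN^r}\ \sum_{c\in\{0,1\}}
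\omega^{g\cdot k}\,\ket g^A\otimes\big(\ket c\ket k\otimes R_{\varphi_c(g)}\ket0\big)^B .
\end{equation}
Alice's label is $g$. Bob's label is $(c,k,z)$, where $z$ is the value of the last qubit.
For honest parties, $g,c,k$ are independent and uniform, and $z=0$ with probability
$\cos^2\varphi_c(g)$.

\begin{framed}
\textbf{Protocol $\Pi_A$} on inputs $x,y\in\{0,1\}$, using one token:
\begin{enumerate}
\item Bob announces $d=c\oplus y$. Both set $\sigma_t=(-1)^{d(t-1)}$.
\item For $t=1$ to $r$: Bob announces $k_t$, and then Alice announces
$f_t=g_t-\sigma_t x \bmod N$.
\item Bob privately computes the score $S=(-1)^z\cos\big(2\varphi_c(f)\big)$.
\end{enumerate}
\end{framed}

The expected score is $-1/2$ if $x=y=1$ and $+1/2$ otherwise. The values $k_t$ do not
enter the score, but they control the leakage. For a coherent Bob, the register $k_t$
holds a Fourier-encoded copy of $g_t$. Announcing $k_t$ destroys this copy just before
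Alice uses $g_t$ as a pad. The order matters: if Bob announced all of $k$ at once, Alice's
reduced state would depend on $c$, and hence on $y$.

\begin{framed}
\textbf{Protocol $\Pi_D$} on inputs $x,y\in\{0,1\}^n$, using $nL$ tokens:

For dates $i=1$ to $n$:
\begin{enumerate}
\item Run $L$ copies of $\Pi_A$ in parallel on $(x_i,y_i)$, with fresh tokens.
\item Bob announces $D_i=1$ if the sum of the $L$ scores is negative, and $D_i=0$
otherwise.
\item If $D_i=1$, both output $i$ and stop.
\end{enumerate}
If they never stop, both output ``$\emptyset$''.
\end{framed}

\begin{theorem}\label{thm:ideal}
Let $n\ge2$ and $0<\epsilon<1$. Put $L=\lceil 8\ln(2n/\epsilon)\rceil$, and let $r$ be the
least power of two with $r\ge\sqrt{nL}$. With ideal tokens, on every input and except
with probability $\epsilon/2$, protocol $\Pi_D$ outputs the earliest common date, or
$\emptyset$ if there is none. Its leakage satisfies
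\[
\QIC(\Pi_D)\le(6r+1)\log(en).
\]
\end{theorem}

\section{Accounting for Experimental Errors}\label{sec:errors}

Fix known parameters $\eta,\eta_{det}\in(0,1]$ and $p_{dark}\in[0,1)$, and put
\begin{equation}\label{eq:kappa}
\xi=\sqrt{\eta\,\eta_{det}/2},\qquad
\kappa=\xi\,\frac{1-p_{dark}}{e-1+p_{dark}}\in(0,1).
\end{equation}
We use only one optical operation, called a \emph{shot}. Alice sends a single-mode
coherent state $\ket\zeta$ through a pure-loss channel of transmissivity $\eta$. Bob
chooses $u\in\{\pm1\}$ and mixes the arriving light with his own coherent state
$\ket{u\sqrt{2/\eta_{det}}}$ on a balanced beamsplitter. One output goes to a threshold
detector with efficiency $\eta_{det}$ and dark count probability $p_{dark}$. The detector
stays silent with probability $(1-p_{dark})\exp(-|u+\xi\zeta|^2)$. Different shots are
independent. In the purified protocol, Bob receives the lost light, the unused output and
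the whole environment of the detector.

\begin{definition}\label{def:laser}
A \emph{laser protocol} starts without shared entanglement and has two phases of bounded
length. The offline phase does not use the inputs, and consists of shots, private coins
and classical messages. The online phase consists of classical computation and classical
messages.
\end{definition}

The offline phase leaks nothing, but it leaves many registers besides the labels. These
are harmless when they have the following form.

\begin{definition}\label{def:record}
Let $\Psi:\cA\times\cB\to\mathbb C$ be a unit vector, with $\cA,\cB$ finite. A
\emph{record of $\Psi$} is a state
\[
\sum_{a,b}\Psi(a,b)\,\ket a^A\ket b^B\otimes(U_a\otimes V_b)\ket J ,
\]
where $\ket J$ is a bipartite unit vector and $U_a$, $V_b$ are isometries on Alice's and
Bob's parts of it.
\end{definition}

We build every record from pairs of private signs. The following recursion makes such a
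pair.

\begin{framed}
\textbf{Protocol $\mathrm{Pair}_j(\zeta)$}, producing labels $s,u\in\{\pm1\}$:
\begin{itemize}
\item If $j=0$: Alice picks a uniform sign $s$ and sends $\ket{s\zeta}$. Bob completes the
shot with a uniform sign $u$ and announces whether his detector clicked. They repeat with
fresh signs until it clicks, and keep the last $s$ and $u$.
\item If $j>0$: They run $\mathrm{Pair}_{j-1}(\zeta)$ twice, obtaining $(s_1,u_1)$ and
$(s_2,u_2)$. Alice announces $s_1s_2$ and Bob announces $u_1u_2$. If these agree, they
keep $(s_1,u_1)$. Otherwise they abandon both pairs and start again.
\end{itemize}
\end{framed}

Take any $\lambda\in\mathbb C$ and set $\zeta=\lambda/(\kappa2^j)$. We show that the
result tends to a record of the amplitude $e^{\lambda su}$, normalized, as $j$ grows. The
expected number of shots is only $O(4^j)$. Products of such amplitudes approximate any
$\Psi$.

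\begin{theorem}\label{thm:records}
Let $\eta,\eta_{det}>0$ and $p_{dark}<1$. For every unit vector
$\Psi:\cA\times\cB\to\mathbb C$ and every $0<\delta\le1/2$, there is an offline phase
whose purified final state is within Euclidean distance $\delta$ of a record of $\Psi$.
The number of shots and of classical bits exchanged is at most
\[
\kappa^{-4}\big(|\cA||\cB|/\delta\big)^{O(|\cB|)},
\]
where the implied constant is absolute.
\end{theorem}

Bob's label in a token ranges over a large set. However, a token can be assembled from
records with $|\cB|\le4$, with no further postselection. This gives the following result.

\begin{theorem}\label{thm:sched}
Let $\eta,\eta_{det}>0$, $p_{dark}<1$, $n\ge2$ and $0<\epsilon<1$. There is a laser
protocol $\Pi$ for appointment scheduling on $n$ dates with worst-case error at most
$\epsilon$ and
\[
\QIC(\Pi)\le14\sqrt{n\,\lceil8\ln(2n/\epsilon)\rceil}\;\log(en).
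\]
It uses at most $\kappa^{-4}\poly(n/\epsilon)$ shots and classical bits, for a polynomial
that does not depend on the equipment.
\end{theorem}

Loss therefore multiplies the bound on the number of pulses by $\eta^{-2}$ and leaves the
bound on the leakage unchanged.

\section{Arbitrary Tasks}\label{sec:general}

\begin{theorem}\label{thm:general}
Let $\eta,\eta_{det}>0$ and $p_{dark}<1$. Let $\Pi$ be a quantum protocol with finite
classical input and output sets, finitely many messages and finite-dimensional registers,
possibly with pre-shared entanglement. For every $\gamma>0$ there is a laser protocol
$\Pi'$ such that
\[
|\QIC(\Pi',\mu)-\QIC(\Pi,\mu)|\le\gamma\qquad\text{for every input distribution }\mu,
\]
and on every input the joint output distributions of $\Pi$ and $\Pi'$ are within total
variation distance $\gamma$.
\end{theorem}

Let $T$ be a relation on finite sets with $T(x,y)\neq\emptyset$ for all $x,y$. Its quantum
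information complexity $\QIC(T,\epsilon)$ is the infimum of $\QIC(\Pi)$ over quantum
protocols for $T$ with worst-case error at most $\epsilon$. Write
$\QIC_{laser}(T,\epsilon)$ for the same infimum over laser protocols.

\begin{corollary}\label{cor:equal}
Let $\eta,\eta_{det}>0$ and $p_{dark}<1$. For every such $T$ and every $\epsilon>0$,
\[
\QIC_{laser}(T,\epsilon)=\QIC(T,\epsilon).
\]
For appointment scheduling with a sufficiently small constant $\epsilon>0$, both sides
are $\Theta(\sqrt n)$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

When leakage is the only cost and some error is allowed, the equipment of
Ref.~\cite{TLL} is as good as a pair of perfect quantum computers joined by a perfect
channel. Honest parties need no quantum memory, and no pulse crosses the channel twice.

Three limitations should be kept in mind. First, as in Ref.~\cite{TLL}, the guarantee
concerns parties who implement the prescribed operations, possibly coherently. It says
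nothing about a party who implements other operations, for instance a Bob who measures
the light differently and invents his announcements. This is so even when the deviation
cannot be noticed. Second, we assume exact calibration and a stable phase reference.
Third, the polynomial in Theorem~\ref{thm:sched} has a large degree, which we have not
optimized. We do not claim that our protocol is ready for an experiment.

It would be useful to know the least number of pulses needed for a given leakage, and
which tasks other than appointment scheduling admit an efficient version of
Theorem~\ref{thm:general}. We also leave open whether Corollary~\ref{cor:equal} holds at
zero error.

\appendix
\section*{Appendix}

\section{Information Leakage}\label{app:leak}

\subsection{Definition}

The inputs $(X,Y)\sim\mu$ take values in finite sets $\cX,\cY$ and are used only as
controls. The parties start from a pure state independent of the inputs, apply local
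isometries and exchange registers $C_1,\dots,C_M$. Let $A_i$ and $B_i$ be the other
registers of Alice and Bob while $C_i$ is in transit. Following
Refs.~\cite{Tou,LT,TLL},
\[
\QIC(\Pi,\mu)=\sum_{i=1}^M\big[I(C_i;X|YB_i)+I(C_i;Y|XA_i)\big],\qquad
\QIC(\Pi)=\max_\mu\QIC(\Pi,\mu).
\]
A protocol that stops early is padded with blank messages. A laser protocol uses finitely
many coherent states, so its purification lives in finite-dimensional subspaces and is a
protocol in this sense.

Let $I^B_i$ be the mutual information between $X$ and all of Bob's registers, conditioned
on $Y$, just after message $i$ is delivered. Define $I^A_i$ symmetrically. We call these
Bob's and Alice's \emph{information}. Initially both are zero.

\subsection{Properties}

\begin{lemma}\label{lem:variation}
$\QIC(\Pi,\mu)=\sum_{i=1}^M\big(|I^A_i-I^A_{i-1}|+|I^B_i-I^B_{i-1}|\big)$. A message
never decreases the information of its receiver and never increases that of its sender.
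\end{lemma}

\begin{proof}
Suppose that Alice sends $C_i$. The chain rule and isometric invariance give
$I(C_i;X|YB_i)=I^B_i-I^B_{i-1}$ and $I(C_i;Y|XA_i)=I^A_{i-1}-I^A_i$. Both are nonnegative
by strong subadditivity. The other direction is symmetric.
\end{proof}

The quantities $I^A_i$ and $I^B_i$ are unchanged by local isometries controlled by the
owner's input, and by adjoining a bipartite state independent of the inputs. Both parties
hold a copy of each classical message, so the transcript is classical in either party's
reduced state. We may therefore condition on it, and let the local isometries depend on
it.

\begin{lemma}\label{lem:replace}
Let $\Pi$ be an $M$-message protocol that starts from $\ket\Psi$ and uses the labels only
as controls. Start it instead from a state within Euclidean distance $\delta\le1$ of a
record of $\Psi$. Then on every input the output distribution changes by at most $\delta$
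in total variation. For every $\mu$, the leakage changes by at most
\[
4M\big(\delta\log(|\cX||\cY|)+\tilde h(\delta)\big),\qquad
\tilde h(\delta)=(1+\delta)\,h\Big(\frac{\delta}{1+\delta}\Big).
\]
\end{lemma}

\begin{proof}
The isometries $\sum_a\ket a\bra a\otimes U_a$ and $\sum_b\ket b\bra b\otimes V_b$ commute
with every step of $\Pi$. An exact record therefore gives the same outputs and the same
$I^A_i,I^B_i$ as $\ket\Psi$. With an approximate record, the states stay within trace
distance $\delta$ at all times. By Winter's continuity bound~\cite{Win}, if
$\frac12\|\rho-\rho'\|_1\le\delta$, then the entropies of $X$ conditioned on any other
register differ by at most $2\delta\log|\cX|+\tilde h(\delta)$. This bounds the change in
each $I^B_i$, and the same argument applies to $I^A_i$. Now use
Lemma~\ref{lem:variation}.
\end{proof}

\section{Information Leakage Analysis: Ideal Setting}\label{app:ideal}

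\subsection{The subroutine $\Pi_A$}

Put $W_t(y)=\sum_{j\le t}w^y_j$. Then $W_t(1)=t$, $W_t(0)\in\{0,1\}$ and $W_r(0)=0$.
Checking the cases $d=0$ and $d=1$ gives $w^c_t\sigma_t=w^y_t$. Hence
\begin{equation}\label{eq:shift}
\sum_{j\le t}w^c_jg_j\equiv\sum_{j\le t}w^c_jf_j+xW_t(y)\pmod N .
\end{equation}

\begin{lemma}\label{lem:score}
The score lies in $[-1,1]$ and has expectation $(-1)^{xy}/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, $\varphi_c(g)\equiv\varphi_c(f)+\pi xy/2$ modulo $2\pi$. Given $c$ and
$g$, the expectation of $(-1)^z$ is $\cos2\varphi_c(g)=(-1)^{xy}\cos2\varphi_c(f)$. The
angle $\varphi_c(f)$ is uniform on the $N\ge8$ multiples of $\theta$, so
$\cos^22\varphi_c(f)$ has mean $1/2$.
\end{proof}

\begin{lemma}\label{lem:views}
The purified protocol $\Pi_A$ has the following properties.
\begin{enumerate}
\item[(i)] Alice's reduced state never depends on $y$.
\item[(ii)] Just after the message $d$ or a message $k_t$, Bob's reduced state does not
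depend on $x$.
\item[(iii)] Just after $f_t$, Bob's reduced state is, up to an isometry depending only on
$y$, the product of a fixed state and the qubit $R_{\theta xW_t(y)}\ket0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We condition on the transcript. We omit any label that is determined by the transcript
and its owner's input, namely $c$, the announced $k_j$, and the $g_j$ for which $f_j$ has
been announced. For $g\in\ZN$ let $\ket{\hat g}=N^{-1/2}\sum_k\omega^{gk}\ket k$. These
vectors are orthonormal.

Projecting \eqref{eq:token} onto the announced values shows that at every stage the
transcript is uniformly distributed, whatever the inputs. By \eqref{eq:shift}, the state
after $f_t$ (or after $d$, when $t=0$) is proportional to
\[
\sum_{g_{t+1},\dots,g_r}\ket{g_{t+1}\cdots g_r}^A\otimes
\Big(\ket{\hat g_{t+1}\cdots\hat g_r}\otimes R_{\psi}\,R_{\theta xW_t(y)}\ket0\Big)^B,
\qquad
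\psi=\theta\sum_{j\le t}w^c_jf_j+\theta\sum_{j>t}w^c_jg_j .
\]
Bob can undo $R_\psi$ by a unitary controlled on $c$, the transcript and the vectors
$\ket{\hat g_j}$. What remains is a fixed maximally entangled state and his qubit
$R_{\theta xW_t(y)}\ket0$. This proves (iii), the part of (ii) about $d$, and (i) at these
times.

Now consider the time just after $k_t$. Bob can undo in the same way the rotations due to
$f_1,\dots,f_{t-1}$ and $g_{t+1},\dots,g_r$. What remains is a fixed maximally entangled
state and
\[
\frac1{\sqrt N}\sum_{g\in\ZN}\omega^{gk_t}\ket g^A\otimes
\big(R_{\theta w^c_tg+\theta xW_{t-1}(y)}\ket0\big)^B .
\]
Bob's part is maximally mixed, because $\sum_ge^{2i\theta g}=0$. Alice's part has entries
$N^{-1}\omega^{(g-g')k_t}\cos(\theta(g-g'))$. The sign $w^c_t$ has disappeared because the
cosine is even, so neither part depends on the inputs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ideal}}

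Let $Z_i=X_iY_i$, and let $\cR_i$ be the event that date $i$ is reached. Condition on the
inputs and on $\cR_i$. By Lemma~\ref{lem:score} and Hoeffding's inequality, $D_i\ne Z_i$
with probability at most $e^{-L/8}\le\epsilon/(2n)$. A union bound proves correctness.

Fix $\mu$. During date $i$, Bob's information is the sum of the constant
$I(X;D_1\cdots D_{i-1}|Y)$ and his information conditioned on $D_1\cdots D_{i-1}$. The
latter is an average in which only the term for $\cR_i$ changes. The same holds for Alice.
So the cost of date $i$ is $\Pr[\cR_i]$ times its cost conditioned on $\cR_i$. In the next
three paragraphs all quantities are conditioned on $\cR_i$.

Let $\tilde B$ be Bob's registers from earlier dates. Given the inputs, the registers of
date $i$ are in a product state with all other registers. By Lemma~\ref{lem:views}, Bob's
information equals $I(X;\tilde B|Y)$ at the start of the date, after $d$, and after each
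$k_t$. After $f_t$ it exceeds this value by $I(X;Q_t|Y\tilde B)$, where $Q_t$ holds
$(R_{\theta X_iW_t(Y_i)}\ket0)^{\otimes L}$. Since $Q_t$ is pure given the inputs,
\[
I(X;Q_t|Y\tilde B)\le H(Q_t|Y_i)\le H(Z_i)+H(Q_t|Y_iZ_i).
\]

If $Y_i=1$, then $X_i=Z_i$, so $Q_t$ is pure given $Z_i$. If $Y_i=0$, then $Q_t$ is a
mixture of two pure states with overlap $F\ge\cos^L\theta\ge1-L\theta^2/2$. Such a mixture
has an eigenvalue at least $(1+F)/2$, so its entropy is at most $h((1-F)/2)$. Our choice
of $r$ gives $(1-F)/2\le L\pi^2/(16r^2)\le1/n\le1/2$. Fano's inequality gives
$H(Z_i)\le H(D_i)+h(1/n)$. Altogether,
\[
I(X;Q_t|Y\tilde B)\le b_i:=H(D_i)+2h(1/n).
\]

Bob's information therefore rises $r$ times, each time by at most $b_i$. It falls back to
$I(X;\tilde B|Y)$ after each of the first $r-1$ rises. When he announces $D_i$ it falls by
at most $b_i$, since he still holds $\tilde B$. Alice's information is constant by
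Lemma~\ref{lem:views}(i) until she receives the classical bit $D_i$, when it rises by at
most $H(D_i)$. By Lemma~\ref{lem:variation}, the conditional cost of the date is at most
$2rb_i+H(D_i)$.

We now sum over dates. By the chain rule, $\sum_i\Pr[\cR_i]H(D_i|\cR_i)$ is the entropy of
the output, which is at most $\log(n+1)$. Also $n\,h(1/n)\le\log(en)$. Hence
\[
\QIC(\Pi_D,\mu)\le(2r+1)\log(n+1)+4r\log(en)\le(6r+1)\log(en).
\]
This proves Theorem~\ref{thm:ideal}.\qed

\section{Information Leakage Analysis: Experimental Errors}\label{app:errors}

Let $\chi_{ab}$ be vectors, not necessarily normalized, in a register of Bob. We say that
an offline procedure \emph{yields} $\sum_{a,b}\ket a\ket b\,\chi_{ab}$ if, conditioned on
each transcript on which it ends, its purified state is proportional to
\[
\sum_{a,b}\ket a\ket b\otimes(U_a\otimes V_b)\big(\chi_{ab}\otimes\ket J\big).
\]
Here $U_a$, $V_b$ and $\ket J$ may depend on the transcript. Abandoned attempts use their
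own coins and pulses, so given the transcript they form a tensor factor that can be
absorbed in $\ket J$. An old label that is determined by its owner's final label and the
transcript can be absorbed in $U_a$ or $V_b$. So can any phase or local isometry
controlled by that old label.

\subsection{Pairs of signs}

\begin{lemma}\label{lem:pair}
For every $\lambda\in\mathbb C$ and $0<\delta\le1$ there are $j$ and $\zeta$ such that
$\mathrm{Pair}_j(\zeta)$ yields
\[
\sum_{s,u\in\{\pm1\}}e^{\lambda su}\ket s\ket u\,\chi_{su},\qquad
\|\chi_{+1}\|=1,\quad\|\chi_{-1}-\chi_{+1}\|\le\delta ,
\]
where the subscript $su$ is the product of the signs. The expected number of shots is
$O\big((1+|\lambda|)^4(\kappa\delta)^{-4}\big)$.
\end{lemma}

\begin{proof}
For fixed $u$, the channel and Bob's apparatus form an isometry from Alice's mode into
Bob's registers. Let $K_u$ be its component in which the detector clicks. The linear
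optics maps $\ket\zeta$ isometrically to a product of coherent states, with
$\ket{u+\xi\zeta}$ in the detected mode. Projecting that mode onto the vacuum multiplies
the inner product of the images of $\ket{\zeta'}$ and $\ket\zeta$ by
$\exp(-(u+\xi\bar\zeta')(u+\xi\zeta))$. Thus, for any purification of the detector,
\begin{equation}\label{eq:gram}
\bra{\zeta'}K_u^\dagger K_u\ket\zeta=
\bk{\zeta'}{\zeta}\Big[1-(1-p_{dark})\,e^{-(u+\xi\bar\zeta')(u+\xi\zeta)}\Big].
\end{equation}
Put $\phi_v=K_{+1}\ket{v\zeta}$ for $v=\pm1$. Expression \eqref{eq:gram} is unchanged when
$u,\zeta,\zeta'$ all change sign. Families of vectors with equal Gram matrices are related
by an isometry, so $K_u\ket{s\zeta}=V_u\phi_{su}$ for isometries $V_u$. Hence
$\mathrm{Pair}_0(\zeta)$ yields $\sum\ket s\ket u\,\phi_{su}$.

In the recursive step, the announcements agree exactly when $s_1u_1=s_2u_2$. Given the
announcements, $s_1$ determines $s_2$ and $u_1$ determines $u_2$. By induction,
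\begin{equation}\label{eq:power}
\mathrm{Pair}_j(\zeta)\quad\text{yields}\quad
\sum_{s,u}\ket s\ket u\,\phi_{su}^{\otimes\nu},\qquad\nu=2^j .
\end{equation}
The products $s_1u_1$ and $s_2u_2$ are independent and identically distributed signs, so
they agree with probability at least $1/2$. Each level therefore multiplies the expected
number of shots by at most $4$.

Put $p=1-(1-p_{dark})/e$. Then $p\ge1-1/e$ and $\kappa=\xi(1-p)/p$. For $|\zeta|$ below an
absolute constant, expanding \eqref{eq:gram} gives
\begin{equation}\label{eq:expand}
\bk{\phi_{v'}}{\phi_v}=p\,\exp\Big(\kappa\,(v'\bar\zeta+v\zeta)+O(|\zeta|^2)\Big),
\end{equation}
with an absolute implied constant. In particular a shot clicks with probability at least
$1/2$ for small $\zeta$, and the expected number of shots is at most $2\nu^2$.

Let $c_0$ be a large absolute constant. Take the least power of two $\nu$ with
$\nu\ge c_0(1+|\lambda|)^2/(\kappa\delta)^2$, and set $\zeta=\lambda/(\kappa\nu)$. Then
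$\nu|\zeta|^2\le\delta^2/c_0$. Define
$\chi_v=p^{-\nu/2}e^{-\lambda v}\phi_v^{\otimes\nu}$. Raising \eqref{eq:expand} to the
power $\nu$ gives
\[
\bk{\chi_{v'}}{\chi_v}=\exp\big(O(\delta^2/c_0)\big)\qquad\text{for all }v,v'\in\{\pm1\}.
\]
So $\|\chi_{+1}\|^2=1+O(\delta^2/c_0)$ and $\|\chi_{-1}-\chi_{+1}\|^2=O(\delta^2/c_0)$.
Divide both vectors by $\|\chi_{+1}\|$ and substitute in \eqref{eq:power}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:records}}

Put $m=|\cA||\cB|$ and $\delta_1=\delta/c_1$, for a large absolute constant $c_1$.

\emph{Writing $\Psi$ as a product.} Raise the modulus of each entry of $\Psi$ to
$\delta_1/\sqrt m$ if it is smaller than that. This moves $\Psi$ by at most $\delta_1$. The
new entries have the form $e^{E(a,b)}$, where the real and imaginary parts of $E(a,b)$ lie
in $[-\Lambda,\Lambda]$ for $\Lambda=\pi+\ln(\sqrt m/\delta_1)$. Put
$\ell=\lceil\log(\Lambda/\delta_1)\rceil$. Every number in $[-\Lambda,\Lambda]$ is within
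$\delta_1$ of a sum $\sum_{l=1}^\ell\pm\Lambda2^{-l}$. Round the real and imaginary parts
of $E$ in this way to get $\tilde E$. Then $\|e^{\tilde E}-\Psi\|=O(\delta_1)$, where the
exponential is taken entrywise.

Write $\tilde E(a,b)=\sum_{b'\in\cB}\tilde E(a,b')\,[b=b']$. The indicator $[b=b']$ equals
$(1+\tau(b))/2$ for a sign function $\tau$. Expanding each $\tilde E(a,b')$ into its
signed digits gives
\begin{equation}\label{eq:product}
\tilde E(a,b)=E_0(a)+\sum_{l=1}^{K}\lambda_l\,\sigma_l(a)\,\tau_l(b),\qquad
K=2\ell|\cB|,\qquad\sum_l|\lambda_l|\le\Lambda|\cB| ,
\end{equation}
where $\sigma_l$ and $\tau_l$ take values $\pm1$ and $|\lambda_l|\le\Lambda$.

\emph{The procedure.} In one attempt, Alice draws $a$ with probability proportional to
$|e^{E_0(a)}|^2$, and Bob draws $b$ uniformly. For each $l\le K$ they obtain signs
$(s_l,u_l)$ from Lemma~\ref{lem:pair}, with parameter $\lambda_l$ and accuracy
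$\delta_1/K$. Alice announces $s_l\sigma_l(a)$ and Bob announces $u_l\tau_l(b)$. They keep
$(a,b)$ if the two announcements agree for every $l$. Otherwise they make a fresh attempt.

Given the announcements, $a$ determines every $s_l$ and $b$ determines every $u_l$.
Agreement means that $s_lu_l=\sigma_l(a)\tau_l(b)$. The phase of $e^{E_0(a)}$ can be
absorbed in $U_a$. By \eqref{eq:product}, the procedure yields
\[
\sum_{a,b}e^{\tilde E(a,b)}\ket a\ket b\,\chi_{ab},\qquad
\chi_{ab}=\bigotimes_{l=1}^K\chi^{(l)}_{\sigma_l(a)\tau_l(b)} .
\]
Every $\chi_{ab}$ is within $(1+\delta_1/K)^K-1\le2\delta_1$ of the unit vector
$\bigotimes_l\chi^{(l)}_{+1}$. This bound holds separately for each $(a,b)$, so the
postselection does not amplify it. Conditioned on any transcript on which the procedure
ends, the normalized state is therefore within $O(\delta_1)$ of a record of $\Psi$.

\emph{The cost.} Each product $s_lu_l$ takes each of its two values with probability at
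least $\frac13e^{-4|\lambda_l|}$, independently of $(a,b)$ and of the other products. An
attempt thus succeeds with probability at least
$3^{-K}e^{-4\Lambda|\cB|}=(\delta/m)^{O(|\cB|)}$. By Lemma~\ref{lem:pair}, an attempt uses
$\kappa^{-4}\poly(m/\delta)$ shots in expectation. So the expected total is at most
$\kappa^{-4}(m/\delta)^{O(|\cB|)}$. Stop with default labels after $\delta_1^{-2}$ times
this many shots. By Markov's inequality, this cut-off occurs with probability at most
$\delta_1^2$. The number of bits announced is at most a constant times the number of shots.

Finally, the purified state is a superposition of orthogonal branches, one for each
transcript, and both parties hold the transcript. A superposition of records of $\Psi$
over such branches is again a record of $\Psi$, with $U_a$ and $V_b$ controlled on the
transcript. The cut-off branches have total norm at most $\delta_1$. The whole state is
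therefore within $O(\delta_1)\le\delta$ of a record.\qed

\subsection{Tokens and the proof of Theorem~\ref{thm:sched}}

\begin{lemma}\label{lem:token}
For $0<\delta\le1/2$, an offline phase with $\kappa^{-4}\poly(r/\delta)$ shots and
classical bits prepares a state within distance $\delta$ of a record of $\Gamma$.
\end{lemma}

\begin{proof}
Suppose first that exact records are available. Take one with labels
$(v_1,v_2)\in\ZN^2$ for Alice and $(c,z)\in\{0,1\}^2$ for Bob, and with amplitude
\[
\frac1{\sqrt2\,N}\,\bra zR_{\theta(v_1-(-1)^cv_2)}\ket0 .
\]
Alice draws $g$ uniformly from the $N^{r-2}$ strings whose odd-indexed entries sum to
$v_1$ and whose even-indexed entries sum to $v_2$. The amplitude of $(g;c,z)$ is now
proportional to $\bra zR_{\varphi_c(g)}\ket0$.

For each $t\le r$ and each $0\le j<\log N$, take a record of $\omega^{ab}/\sqrt{2N}$ on
$\ZN\times\{0,1\}$. Alice announces $\Delta=a-2^jg_t \bmod N$, and Bob uses $b$ as the
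digit of weight $2^j$ in $k_t$. Given $\Delta$, the new factor in the amplitude is
proportional to $\omega^{2^jg_tb}\,\omega^{\Delta b}$. The phase $\omega^{\Delta b}$ is
local to Bob, and the remaining phases multiply to $\omega^{g\cdot k}$. For every
transcript, and hence overall, the result is a record of $\Gamma$.

This construction is an isometry applied to $1+r\log N$ records, each with $|\cA|\le N^2$
and $|\cB|\le4$. Prepare each of them by Theorem~\ref{thm:records} with accuracy
$\delta/(1+r\log N)$.
\end{proof}

To prove Theorem~\ref{thm:sched}, take $L$ and $r$ from Theorem~\ref{thm:ideal}. Protocol
$\Pi_D$ has $M=n(2r+2)$ messages. Choose $\delta=1/\poly(n/\epsilon)$ with
$\delta\le\epsilon/2$ and $4M(2n\delta+\tilde h(\delta))\le1$. Prepare $nL$ tokens by
Lemma~\ref{lem:token}, each with accuracy $\delta/(nL)$, and run $\Pi_D$ on their labels.
The offline phase has zero cost, since its state is independent of the inputs. By
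Theorem~\ref{thm:ideal} and Lemma~\ref{lem:replace}, the error is at most $\epsilon$ and
the leakage is at most
\[
(6r+1)\log(en)+1\le7r\log(en)\le14\sqrt{nL}\,\log(en).
\]
This proves Theorem~\ref{thm:sched}.\qed

\section{Simulation of Arbitrary Protocols}\label{app:general}

We use probabilistic port-based teleportation in the following form~\cite[Theorem 4]{SSMH}.
For every dimension $d$ and number of ports $N$, there is a pure state shared between a
sender and $N$ receiving registers of dimension $d$, called ports. There is also a
measurement on the sender's share and a $d$-dimensional input, with outcomes
$0,1,\dots,N$. On an outcome $j\ge1$, the map from the input to port $j$ is a multiple of
the identity channel. Outcome $0$ has probability $(d^2-1)/(N+d^2-1)$.

It follows that the outcome probabilities do not depend on the input state. By uniqueness
of the Stinespring dilation, on an outcome $j\ge1$ the purified procedure moves the input
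to port $j$ and leaves all its other registers in a fixed pure state.

\subsection{Proof of Theorem~\ref{thm:general}}

By enlarging registers and inserting empty messages, we may assume that $\Pi$ has the
following form, with the same leakage and outputs. It acts on a fixed set $\cQ$ of qubits,
initially in a state $\psi_0$ independent of the inputs. The parties take steps
$i=1,\dots,M$ in turn, starting with Alice. In step $i$, the active party applies a
unitary $U_i$, depending on that party's input, to the qubits it owns. It keeps a set
$\cQ_i$ of them and hands over the rest. Nothing is handed over in the last two steps, in
which the parties write their outputs in the computational basis. Let $\cQ_0$ be Bob's
initial qubits, and let $\psi^{xy}_i$ be the state after step $i$.

We transform $\Pi$ in four stages and follow $I^A_i$ and $I^B_i$ through each.

\emph{Stage 1: sending all of $\cQ$.} For $0\le i\le M$, give the owner of $\cQ_i$ a key
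register in uniform superposition over the Pauli operators on $\cQ_i$. Let $P_i$ be the
unitary that applies to $\cQ_i$ the Pauli operator named by this key, and let $P_{-1}$ be
the identity. The parties start from $P_0(\psi_0\otimes\text{keys})$, with Alice holding
all of $\cQ$. In step $i$ the active party applies $P_iU_iP_{i-2}^{-1}$ and sends all of
$\cQ$. This party owns both of the keys involved. Since $P_{i-1}$ commutes with $U_i$ and
$P_{i-2}$, the state after step $i$ is
\[
P_iP_{i-1}\big(\psi^{xy}_i\otimes\text{keys}\big).
\]

The receiver holds $\cQ$ and key $i-1$, and can undo $P_{i-1}$ locally. To handle $P_i$,
let $q=|\cQ_i|$, let $\ket\Phi$ consist of $q$ EPR pairs, and put
$\ket{\Phi_P}=(P^\dagger\otimes I)\ket\Phi$ for each of the $4^q$ Pauli operators $P$. The
teleportation identity reads
\[
2^{-q}\sum_P\ket{\Phi_P}_{12}\otimes P\ket\phi_3=\ket\phi_1\otimes\ket\Phi_{23}.
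\]
So the unitary $\ket P\mapsto\ket{\Phi_P}$, acting on key $i$ alone, returns the contents
of $\cQ_i$ to the sender and leaves EPR pairs shared. Up to local unitaries and a fixed
shared state, the parties therefore hold $\psi^{xy}_i$, divided between them exactly as in
$\Pi$. All $I^A_i$ and $I^B_i$ are unchanged. In the last two steps, each party also
copies its output into a separate register before encrypting. This is a local isometry in
$\Pi$ too, and changes nothing above.

\emph{Stage 2: classical messages.} Send $\cQ$ by port-based teleportation with $N$ ports.
For each $i\le M$ and each string $v\in\{1,\dots,N\}^{i-1}$, provide a separate
teleportation resource with ports $\cQ^{v1},\dots,\cQ^{vN}$. For the empty string $v$, let
$\cQ^v$ be Alice's initial register. Let $G_v$ be a unitary that performs step $i$ of
Stage~1 on $\cQ^v$ and then performs the teleportation measurement coherently. It uses its
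own ancillas and writes the outcome in a register $O_v$.

In step $i$, with earlier messages $v$, the active party applies $G_v$ and announces the
value of $O_v$. The parties abort on outcome $0$. The transcript is independent of the
inputs, and an abort has probability at most $\rho=M4^{|\cQ|}/N$. Given any transcript
without an abort, the state is that of Stage~1 together with a state independent of the
inputs. So each $I^B_i$ changes by at most $\rho\log|\cX|$, and each $I^A_i$ by at most
$\rho\log|\cY|$. By Lemma~\ref{lem:variation}, the leakage changes by at most
$2M\rho\log(|\cX||\cY|)$. The output distribution changes by at most $\rho$.

\emph{Stage 3: all quantum operations first.} Different unitaries $G_v$ act on disjoint
registers, apart from the keys, which they use only as controls in the same basis. Hence
they commute with each other, and $G_v$ commutes with the announcement of $O_{v'}$ for
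$v'\ne v$. Let Alice apply the product $G_A^x$ of all her $G_v$ at the start, and let Bob
apply the product $G_B^y$ of all of his. They then make the same announcements as before,
and read their outputs from the same registers.

Given any partial transcript, the new state is that of Stage~2 with the unused $G_v$
applied to it. These are local unitaries depending only on the transcript and the owner's
input. So the outputs and all $I^A_i,I^B_i$ are unchanged. After $G_A^x$ and $G_B^y$, the
parties only read registers in the computational basis.

\emph{Stage 4: moving the quantum operations offline.} Let $\ket{\Psi_0}$ be the initial
state of Stage~3, including keys and ancillas. Put
\[
\ket\Psi=\frac1{\sqrt{|\cX||\cY|}}\sum_{x',y'}\ket{x'}^A\ket{y'}^B\otimes
\big(G_A^{x'}\otimes G_B^{y'}\big)\ket{\Psi_0},
\]
and regard the computational basis values of each party's registers as that party's label.
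The parties start from $K$ copies of $\ket\Psi$. Alice announces the copies in which
$x'=x$, and Bob announces those in which $y'=y$. They make the announcements of Stage~3 on
the first copy that appears in both lists, and abort if there is none.

Since $x'$ and $y'$ are uniform and independent, the two lists are independent of the
inputs. Given the lists, each copy is the image of $\ket{\Psi_0}$ under local isometries
that depend only on the owner's input. So the two new messages cost nothing, and the
unused copies never contribute to either party's information. The selected copy is in the
state $(G_A^x\otimes G_B^y)\ket{\Psi_0}$. The leakage is therefore that of Stage~3
multiplied by $1-\rho'$, where $\rho'=(1-1/(|\cX||\cY|))^K$ is the probability that no copy
is selected.

We now have a classical protocol with $M+2$ messages, run on the labels of
$\ket\Psi^{\otimes K}$. Any $M$-message protocol has leakage at most $M\log(|\cX||\cY|)$.
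So we can choose $N$ and $K$ such that the leakage, uniformly in $\mu$, and the output
distributions are within $\gamma/2$ of those of $\Pi$. Finally, prepare an approximate
record of $\Psi^{\otimes K}$ by Theorem~\ref{thm:records}, with $\delta$ so small that
both bounds in Lemma~\ref{lem:replace} are at most $\gamma/2$.\qed

\subsection{Proof of Corollary~\ref{cor:equal}}

A purified laser protocol is a quantum protocol, so
$\QIC_{laser}(T,\epsilon)\ge\QIC(T,\epsilon)$. Conversely, let $\Pi$ solve $T$ with error
at most $\epsilon$. Take $0<\gamma<\epsilon$ and obtain $\Pi'$ from
Theorem~\ref{thm:general}. Alice announces a biased coin. With probability
$\gamma/\epsilon$ the parties exchange their inputs and answer correctly, and otherwise
they run $\Pi'$. The error is at most $(1-\gamma/\epsilon)(\epsilon+\gamma)\le\epsilon$.
The leakage is at most $\QIC(\Pi)+\gamma+(\gamma/\epsilon)\log(|\cX||\cY|)$. Letting
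$\gamma\to0$ proves the equality.

Disjointness on $n$ bits has a bounded-error protocol with $O(\sqrt n)$ qubits of
communication~\cite{AA}. A common date can be found by testing the whole calendar and then
repeatedly halving it, with error $\epsilon2^{-j-1}$ at level $j\ge0$. For constant
$\epsilon$ this takes $O\big(\sum_j(j+1)\sqrt{n/2^j}\big)=O(\sqrt n)$ qubits, and so leaks
$O(\sqrt n)$ bits. In the other direction, a scheduling protocol decides disjointness. At
sufficiently small constant error, disjointness has quantum information complexity
$\Omega(\sqrt n)$, by Ref.~\cite[Theorem 5.7]{BGKMT} and the generalized discrepancy bound
used there. The definition of leakage in that work agrees with ours up to a factor of
two~\cite{LT}.\qed

\end{document}
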